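# Optimal ordering of the design points in global likelihood subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global likelihood subsampling weights a space-filling design by an estimated density and inverts the cumulative weights at $n$ midpoints. Its output depends on the order in which the design is listed. This paper asks how accurate the method can be when the points and their order are chosen as well as possible before the data are seen. For $\alpha$-Hölder densities in dimension $d\ge2$ that differ from a given reference density by at most a third of its value, the minimax Kolmogorov error has exact order $n^{-(d+\alpha)/(2d-1+\alpha)}$. Thus no fixed order gives the rate $1/n$, whereas an order depending on one uniform random number gives $(\log n)^{2d}/n$. For stratified draws and densities of bounded variation, the minimax root mean squared error of the empirical distribution function has exact order $n^{-2d/(3d-1)}$. This rate is attained by a lattice with a short generating vector and improves on the Hilbert curve rate for every $d\ge2$.

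**Keywords** Good lattice points · Minimax rate · Star discrepancy · Stratified resampling · Systematic resampling

## 1 Introduction

A model-free subsample should reproduce the distribution of a large dataset more accurately than a random subsample of the same size. Yi and Zhou (2023) proposed global likelihood subsampling (GLSS) for this purpose. It weights $M$ design points by a kernel density estimate, draws $n$ of them by inversion at equally spaced numbers, and replaces these by nearby observations.

In their error bound, the drawing step contributes $O(1/n)$. This relies on condition (3) of their Lemma 2, which asks that the list of design points enter and leave each orthant a bounded number of times. Lemma 1 below shows that, for $d\ge2$ and positive weights, no low-discrepancy design satisfies this condition. It is then natural to ask which rate the best design, listed in the best order, does achieve.

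When the target is known, Aistleitner et al. (2018) showed that some $n$ points have Kolmogorov error $O((\log n)^{d-1/2}/n)$. Work on orders that ignore the target has concentrated on the Hilbert curve. For the uniform distribution, He and Owen (2016) obtained the deterministic bound $O(n^{-1/d})$, and the root mean squared error $O(n^{-1/2-1/(2d)})$ for indicators under stratified draws. Gerber et al. (2019) analyzed Hilbert-ordered resampling of weighted points. Li et al. (2020) proved that this order is rate optimal for stratified resampling when the points, the weights and a Lipschitz integrand are least favorable. Dick et al. (2019) bounded the error of a weighted design before resampling. The closest lower bound known to us concerns a different algorithm: Zhu and Dick (2014) showed that, for any fixed driver set, acceptance-rejection has error at least $cn^{-2/(d+2)}$ for some concave density.

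We determine the minimax rate of GLSS over all ordered designs, on a fixed neighborhood of any positive Hölder density. The lower bound holds because some density puts many midpoints exactly on the boundary between two design points. The upper bound holds because a suitable order makes each draw carry out an arbitrary linear test on the density. We also solve the corresponding problem for stratified draws, where no reference density is needed.

Section 2 sets up the problem and describes two constructions. Section 3 states the results, and Sect. 4 discusses their limits. The proofs are collected in the Appendix.

## 2 Methodology

### 2.1 Ordered designs

Let $d\ge2$ and $\mathcal D=[0,1)^d$. A *design* is a list $\mathcal S=(s_1,\dots,s_M)$ of distinct points of $\mathcal D$. Given weights $w_k\ge0$, put
$$G(k)=\frac{\sum_{i\le k}w_i}{\sum_{i\le M}w_i},\qquad \varrho(u)=s_k\ \text{ if }\ G(k-1)<u\le G(k).$$
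GLSS draws the points $\varrho(u_j)$, where $u_j=(2j-1)/(2n)$ for $j=1,\dots,n$. *Stratified draws* use independent $u_j\sim U((j-1)/n,j/n)$ instead.

Suppose that $N$ observations are i.i.d. with density $f$ on $\mathcal D$. In GLSS, $w_k=\hat f_{\rm K}(s_k)$ is the proportion of observations in the ball $\mathcal B(s_k,r)$ divided by the volume of the ball, where $r$ is half the separation distance of $\mathcal S$. Each drawn point is finally replaced by an observation in its ball. To isolate the drawing step, we take $w_k=f(s_k)$ unless stated otherwise. For other weights we write
$$\eta=M^{-1}\sum_k|w_k-f(s_k)|.$$

An *anchored box* is a set $[0,\theta)$ with $\theta\in[0,1]^d$. Let $F(\theta)$ be its probability under $f$, and let $F_n(\theta)$ be the proportion of drawn points in it. The error is
$$E_n(\mathcal S,f)=\sup_\theta|F_n(\theta)-F(\theta)|.$$
We write $D^*(\mathcal S)$ for the star discrepancy, so that $D^*(\mathcal S)\ge1/(2M)$. The *crossing number* $V(\mathcal S)$ is the largest number of consecutive pairs $(s_k,s_{k+1})$ separated by one anchored box.

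Fix $0<\alpha\le1$ and $B>0$, and let $[f]_\alpha=\sup_{x\ne y}|f(x)-f(y)|/\|x-y\|_\infty^\alpha$. Fix any density $f_0$ with $b=\inf f_0>0$ and $[f_0]_\alpha<B$. We consider two classes of densities,
$$\mathcal H=\{f:[f]_\alpha\le B,\ |f-f_0|\le f_0/3\},\qquad \mathcal V=\{f:V_{\rm HK}(f)\le B\},$$
where $V_{\rm HK}$ is the Hardy–Krause variation. Set
$$\gamma=\frac{d+\alpha}{2d-1+\alpha}\in\Big(\frac12,1\Big).$$
The constants $c,C>0$ depend only on $d,\alpha,B,f_0$, and $n$ is assumed large in terms of these.

### 2.2 The switch order

A *switch* consists of two points $p,p'\in\mathcal D$, an affine functional $\tau$ and a level $t$. Its *output* is $p$ if $t<\tau(f)$, and $p'$ otherwise. We choose $n$ switches whose outputs represent $f$, and then order the design so that GLSS imitates them.

We use the Haar expansion. Its role in discrepancy theory goes back to Roth (1954), and Dwivedi et al. (2019) used it to steer a sample sequentially. For $m\in\{0,1,\dots\}^d$, let $|m|=\sum_i m_i$ and $m^*=\max_i m_i$. An *$m$-box* is a dyadic box with sides $2^{-\max(m_i-1,0)}$. Let $\varepsilon_m(x)$ be the product, over all $i$ with $m_i\ge1$, of $-1$ raised to the $m_i$th binary digit of $x_i$. On each $m$-box $R$ put
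$$f_m=c_R(f)\,\varepsilon_m,\qquad c_R(f)=|R|^{-1}\int_R\varepsilon_mf .$$
Pairing points at distance $2^{-m^*}$ shows that $|c_R(f)|\le\beta_m:=B2^{-\alpha m^*}$ for $f\in\mathcal H$.

Fix $\ell$ with $\sum_{m^*>\ell}\beta_m\le b/9$, and call the dyadic cubes of side $2^{-\ell}$ *coarse*. Then $f=\bar f+\sum_{m^*>\ell}f_m$, where $\bar f$ is the average of $f$ on each coarse cube.

For $\xi\in[0,1)$, let $\mathcal P_g=\{(x_i,(i+\xi)/g):0\le i<g\}$, where $(x_i)$ is the Halton sequence in $\mathcal D$. By Halton (1960), for $g\le n$ and every axis-parallel box $J\subseteq[0,1)^{d+1}$,
$$\big|\#(\mathcal P_g\cap J)-g|J|\big|\le C(\log n)^d.\tag{1}$$

The construction takes as input $\xi$ and a set $\mathcal K\subseteq\mathcal K_0=\{m:m^*>\ell,\ 2^{|m|}\le n\}$. Put $\beta=\sum_{m\in\mathcal K}\beta_m$.

**Step 1** For $m\in\mathcal K$, let $e=\#\{i:m_i\ge1\}$ and fix $i^*$ with $m_{i^*}=m^*$. Take each $(x,t)\in\mathcal P_g$, where $g=\lfloor2^{1-e}n\beta_m\rfloor$. Varying the $m_i$th digit of $x_i$ for all $i$ with $m_i\ge1$ gives a set $O(x)$ of $2^e$ points in one $m$-box $R$. Pair the points of $O(x)$ that differ only in coordinate $i^*$. Each pair forms a switch with level $t$ and with
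$$\varepsilon_m(p)=1,\qquad \varepsilon_m(p')=-1,\qquad \tau_R(f)=\tfrac12\{1+c_R(f)/\beta_m\}.$$
We call these $2^{e-1}$ switches a *group*.

**Step 2** For each coarse cube $Q$, put
$$\pi_Q=\int_Qf_0,\qquad y_Q(f)=\frac{\int_Qf-\beta|Q|}{(1-\beta)\pi_Q}.$$
For each ordered pair $(Q,Q')$ and each $(x,t)\in\mathcal P_g$, where $g=\lfloor n(1-\beta)\pi_Q\pi_{Q'}\rfloor$, form a switch with level $t$ and functional $\tau_{QQ'}=(1+y_Q-y_{Q'})/2$. Its points $p$ and $p'$ are the rescaled copies of $x$ in $Q$ and $Q'$.

Steps 1 and 2 give at most $n$ switches, and fall short by $O((\log n)^d)$. Complete the list with switches having $p=p'=0$, $t=0$ and $\tau=1$.

**Step 3** Let $\zeta=n^{-2d-8}$. Let $\delta$ and $\kappa$ be the largest powers of $1/2$ with $\delta\le n^{-2}$ and $\kappa^\alpha\le\zeta$, and put $\lambda=b\delta^{d+2}/8$. Since $\int f=1$, the $j$th switch has $\tau(f)-t=\int v_jf$ for a function $v_j$ that does not depend on $f$. This function is constant on dyadic cubes of side $\delta$, and $|v_j|\le Cn^2\le\delta^{-2}$.

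Let $P_j$ and $P_j'$ be the dyadic cubes of side $\delta$ containing the two points of the switch. Define
$$\psi_{4j-3}=\tfrac12-\tfrac14I_{P_j}+\lambda v_j,\quad \psi_{4j-2}=\tfrac14I_{P_j},\quad \psi_{4j-1}=\tfrac14I_{P'_j},\quad \psi_{4j}=\tfrac12-\tfrac14I_{P'_j}-\lambda v_j .$$
These four functions are nonnegative and sum to one. Hence $H_l=n^{-1}\sum_{i\le l}\psi_i$ is nondecreasing in $l$, from $H_0=0$ to $H_{4n}=1$.

In each dyadic cube of side $\kappa$, number the design points arbitrarily as $1,\dots,M'$. Give the $i$th point the label $l$ for which $H_{l-1}<i/M'\le H_l$ on that cube. The *switch order* lists all design points by increasing label. It does not use the data.

### 2.3 Short lattices

The second construction is the usual lattice
$$s_k=kz/M \bmod 1,\qquad k=1,\dots,M,\tag{2}$$
with $M$ prime and $z\in\{L+1,\dots,2L\}^d$ for an integer $L$ much smaller than $M$. In its natural order, it follows a closed line on the torus whose length is of order $L$.

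## 3 Theoretical results

We begin with the exact trade-off between discrepancy and crossing number.

**Lemma 1** *(i) Every design satisfies $D^*(\mathcal S)\ge c\{V(\mathcal S)+1\}^{-d/(d-1)}$.*

*(ii) For each $L\ge3$ there is $z\in\{L+1,\dots,2L\}^d$ such that, for every prime $M\ge L^{(2d-1)/(d-1)}$, the design (2) has $V(\mathcal S)\le4dL$ and $D^*(\mathcal S)\le CL^{-d/(d-1)}$.*

With positive weights, $V(\mathcal S)$ is the largest variation of $I_{[0,\theta)}\circ\varrho$. Thus conditions (2) and (3) in Lemma 2 of Yi and Zhou (2023) exclude each other for $d\ge2$.

Part (i) is a discrete analog of the bounds of Taschner (1980) and Drmota (1989) on the discrepancy of a curve of given length. Drmota showed his bounds to be sharp up to logarithms. The averaging argument for (ii) is close to that of Ehler (2026), who found short closed lines integrating a hyperbolic cross exactly. Here all remaining frequencies must also be summed, without a logarithmic loss.

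Lemma 1 only rules out one proof of the rate $1/n$. The next theorem rules out the rate itself.

**Theorem 2** *(i) Every design, of any size and in any order, satisfies*
$$\sup_{f\in\mathcal H}E_n(\mathcal S,f)\ge cn^{-\gamma}.$$
*(ii) Let $(\mathcal S_n)$ be any sequence of designs and let $\gamma'>\gamma$. The densities with $E_n(\mathcal S_n,f)>n^{-\gamma'}$ for infinitely many $n$ contain a dense $G_\delta$ subset of $\mathcal H$ under the supremum norm.*

For the upper bound, we need a fine point set:
$$D^*(\mathcal S)\le\zeta^{1+d/\alpha}.\tag{3}$$
Any low-discrepancy set whose size is a large enough power of $n$ satisfies (3). Call a switch *undecided* if $|\tau(f)-t|\le\delta$.

**Lemma 3** *Let $\mathcal S$ satisfy (3) and be listed in a switch order. If $f\in\mathcal H$ and $\eta\le\zeta$, the $j$th drawn point lies in $P_j\cup P_j'$. Unless the $j$th switch is undecided, it lies in the one of these cubes that contains the output.*

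**Lemma 4** *Let $f\in\mathcal H$ and let $A$ be an anchored box. The number of outputs in $A$ differs from $n\int_Af$ by at most*
$$C(\log n)^{2d}+Cn\sum_{m\notin\mathcal K,\ m^*>\ell}2^{-|m|-\alpha m^*}.$$
*Reversing any set of undecided switches changes this number by at most $C+C\sum_{m\in\mathcal K}2^{|m|-m^*}$.*

Each index $m$ thus has one cost if it is omitted and another if it is kept. Choosing the smaller gives
$$\mathcal K_1=\{m:m^*>\ell,\ 2^{|m|-m^*}\le n2^{-|m|-\alpha m^*}\}\subseteq\mathcal K_0.$$

**Theorem 5** *Take any point set satisfying (3).*

*(i) Its switch order with $\mathcal K=\mathcal K_1$ and $\xi=0$ has $E_n(\mathcal S,f)\le Cn^{-\gamma}$ for all $f\in\mathcal H$. Consequently,*
$$\inf_{\mathcal S}\sup_{f\in\mathcal H}E_n(\mathcal S,f)\asymp n^{-(d+\alpha)/(2d-1+\alpha)}.$$
*(ii) Its switch order with $\mathcal K=\mathcal K_0$ and $\xi\sim U(0,1)$ has*
$$\sup_{f\in\mathcal H}{\rm E}\,E_n(\mathcal S,f)\le C(\log n)^{2d}/n.$$

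The best fixed order therefore beats the Monte Carlo rate for all $d$ and $\alpha$. For Lipschitz densities in the plane, its rate is $n^{-3/4}$. The upper bounds carry over to the complete algorithm.

**Corollary 6** *Suppose also that $Nr^d\ge n^{4d+18}$. With the weights $\hat f_{\rm K}(s_k)$, the expected Kolmogorov distance between the final GLSS subsample and $F$ obeys the upper bounds of Theorem 5, uniformly over $\mathcal H$.*

**Remark 1** Theorem 2(i) applies to every class containing $\mathcal H$. In the other direction, the densities with $[f]_\alpha\le B/2$ and $f\ge b$ form a compact set, which is covered by finitely many classes $\mathcal H$. A list of orders whose length does not depend on $n$ therefore contains, for each such density, an order with error $O(n^{-\gamma})$.

Finally, we consider short lattices. They need no reference density, and $f$ may vanish. For stratified draws, define
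$$R_n(\mathcal S)=\sup_{f\in\mathcal V}\sup_\theta\big[{\rm E}\{F_n(\theta)-F(\theta)\}^2\big]^{1/2}.$$

**Theorem 7** *(i) With midpoints, some lattice (2) with $M\le Cn$ has $E_n(\mathcal S,f)\le Cn^{-d/(2d-1)}$ for all $f\in\mathcal V$.*

*(ii) With stratified draws, some lattice (2) with $M\le Cn^{4/3}$ has $R_n(\mathcal S)\le Cn^{-2d/(3d-1)}$. Its expected Kolmogorov error is at most $Cn^{-2d/(3d-1)}\sqrt{\log n}$ on $\mathcal V$.*

*(iii) Every design has $R_n(\mathcal S)\ge cn^{-2d/(3d-1)}$. This remains true if the point set is random, with a law not depending on $f$, and its order is allowed to depend on $f$.*

The exponent $2d/(3d-1)$ always exceeds $2/3$. It also exceeds the Hilbert curve exponent $1/2+1/(2d)$, which tends to $1/2$. There is no conflict with Li et al. (2020), because here the points are chosen and the integrands are indicators of boxes.

## 4 Conclusion and discussion

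The order of the design points determines the convergence rate of GLSS. On $\mathcal H$, the best fixed order gives exactly $n^{-\gamma}$, and a random order recovers $1/n$ up to logarithms. With stratified draws, a short lattice attains the best possible rate on $\mathcal V$.

The switch order needs $M$ and $N$ to be high powers of $n$. It establishes what the algorithm can achieve, while the short lattice is the construction of realistic size. Finite-sample performance has not been examined here.

Two questions remain open. We do not know whether a single order attains $n^{-\gamma}$ on a whole Hölder ball, without a reference density. We also do not know whether the midpoint rate in Theorem 7(i) is optimal on $\mathcal V$.

## Appendix

Several proofs divide $\mathcal D$ into $q^d$ cubes of side $1/q$. Two points in different cubes are separated by one of the $d(q-1)$ anchored boxes $\{x:x_i<l/q\}$, which we call *grid half-spaces*. The indicator of a cube is a signed sum of $2^d$ indicators of anchored boxes.

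**Proof of Lemma 1** (i) If $D^*(\mathcal S)<(2q)^{-d}$, every cube contains a design point. At least $q^d-1$ consecutive pairs then lie in different cubes, and one grid half-space separates at least $q^{d-1}/d$ of them. Take the least $q\ge2$ with $q^{d-1}>dV(\mathcal S)$ to conclude.

(ii) For an anchored box $A$, the function $t\mapsto I_A(tz\bmod1)$ has at most $2\sum_iz_i\le4dL$ jumps per period. This bounds $V(\mathcal S)$. It also shows that the proportion of design points in $A$ is within $CL/M\le CL^{-d/(d-1)}$ of $\int_0^1I_A(tz\bmod1)\,dt$.

Put $\Pi(h)=\prod_i\max(1,|h_i|)$ for $h\in\mathbb Z^d$. The Fourier coefficients of $I_A$ are at most $1/\Pi(h)$ in modulus. Its Fejér means are bounded and converge at all but finitely many points of the closed line. Hence the last integral differs from $|A|$ by at most
$$\Sigma(z)=\sum_{h\ne0,\ h\cdot z=0}1/\Pi(h).$$
It suffices to find $z$ with $\Sigma(z)\le CL^{-d/(d-1)}$. For $d=2$, take $z=(L+1,L+2)$, so that the relevant $h$ are the multiples of $(L+2,-L-1)$. For $d\ge3$, choose $z$ uniformly from $\{L+1,\dots,2L\}^d$.

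First consider solutions of $h\cdot z=0$ with $H<\|h\|_\infty\le2H$, where $H\in\{L,2L,4L,\dots\}$. The two largest coordinates in modulus, say $h_i$ and $h_j$, both have modulus at least $H/(2d)$. Given the other coordinates, there are at most $5H\gcd(z_i,z_j)/L$ choices for $(h_i,h_j)$. These solutions therefore contribute at most
$$C\frac{(\log H)^{d-2}}{HL}\sum_{i<j}\gcd(z_i,z_j).$$
We have ${\rm E}\gcd(z_i,z_j)\le\sum_{g\le2L}g(3/g)^2\le C\log L$. Summing over $H$ bounds the expected contribution by $C(\log L)^{d-1}L^{-2}\le CL^{-d/(d-1)}$.

Next consider $\|h\|_\infty\le L$. Every solution has at least two nonzero coordinates, so $\Pi(gh)\ge g^2\Pi(h)$ for integers $g\ge1$. Up to a constant factor, we may thus restrict to primitive $h$.

Suppose that $|h_1|=\|h\|_\infty$. The equation $h\cdot z=0$ determines $z_1$ from the other coordinates and requires $\sum_{i\ge2}h_iz_i\equiv0\pmod{|h_1|}$. By primitivity, a fraction $1/|h_1|$ of the residue vectors satisfy this congruence. Therefore
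$${\rm P}(h\cdot z=0)\le\frac{2^{d-1}}{L\|h\|_\infty}.$$
As in Ehler (2026, Lemma 4.4), comparison with an integral gives
$$\sum_{h\ne0,\ \Pi(h)\le T}\frac1{\|h\|_\infty}\le3^d\int_{x>0,\ x_1\cdots x_d\le T}\frac{dx}{\|x\|_\infty}=\frac{(3d)^d}{d-1}\,T^{1-1/d}.$$

Take $T_0=c_0L^{d/(d-1)}$ with $c_0$ small. With probability at least $1/2$, none of these primitive solutions has $\Pi(h)\le T_0$. Summing over dyadic ranges of $\Pi(h)$, those with $\Pi(h)>T_0$ have expected contribution at most $CT_0^{-1/d}/L\le CL^{-d/(d-1)}$. Markov's inequality now yields the required $z$. □

**Proof of Theorem 2** Let $\mathcal H^\circ$ consist of the densities with $[f]_\alpha<B$ and $\sup|f/f_0-1|<1/3$. Fix $f_*\in\mathcal H^\circ$. In this proof, constants may also depend on $f_*$.

Take $q=\lceil n^{1/(2d-1+\alpha)}\rceil$. For each cube $Q$, let $\varphi_Q(x)$ be $q$ times the $\|\cdot\|_\infty$-distance from $x$ to $\mathbb R^d\setminus Q$. Then $\int\varphi_Q=c_1q^{-d}$ with $c_1>0$. Consider
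$$f_a=f_*+\sum_Qa_Q\varphi_Q,\qquad \sum_Qa_Q=0,\qquad \|a\|_\infty\le\mu:=c_2q^{-\alpha}.\tag{4}$$
The perturbation is bounded by $\mu/2$ and has Lipschitz constant at most $\mu q$. Its Hölder seminorm is thus at most $c_2$, and $f_a\in\mathcal H^\circ$ if $c_2$ is small.

Let $\Delta$ be the supremum of $E_n(\mathcal S,f)$ over $f\in\mathcal H^\circ$ with $\|f-f_*\|_\infty<\mu$. We claim that
$$\Delta\ge\min\Big\{\frac{c_1\mu}{2^{d+1}q^d},\ \frac{q^{d-1}}{2dn}\Big\}.\tag{5}$$
Both terms are of order $n^{-\gamma}$, so taking $f_*=f_0$ will prove (i). Assume that $\Delta$ is smaller than the first term.

*A density with many ties.* Write $G_a$ for the cumulative weights under $f_a$. Split the list $\mathcal S$ into maximal runs of consecutive points lying in one cube. Let $\{k_j^-+1,\dots,k_j^+\}$ be the run containing the $j$th draw when $a=0$. Let $\mathcal C$ be the set of $a$ satisfying (4) and
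$$G_a(k_j^-)\le u_j\le G_a(k_j^+),\qquad j=1,\dots,n.\tag{6}$$
After clearing the positive denominator, these inequalities are affine in $a$. Hence $\mathcal C$ is a polytope containing $0$.

The left inequalities in (6) are strict at $0$. They are therefore strict at $ta$ for $a\in\mathcal C$ and $0\le t<1$. It follows that $f_{ta}$ and $f_*$ give the same number of draws in every cube. Comparing their probabilities of $Q$ and letting $t\to1$ gives
$$c_1|a_Q|q^{-d}\le2^{d+1}\Delta .$$
By the assumption on $\Delta$, we have $\|a\|_\infty<\mu$ throughout $\mathcal C$.

Now take a vertex $a$ of $\mathcal C$. The hyperplane $\sum a_Q=0$ has dimension $q^d-1$, so at least $q^d-1$ inequalities are equalities at $a$. All of them come from (6). Each has the form $G_a(k)=u_j$, where $0<k<M$ and $s_k,s_{k+1}$ lie in different cubes. Different equalities have different $k$, because the $u_j$ are distinct and $k_j^-\ne k_j^+$.

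Consequently, for some grid half-space $A$, the set
$$T=\big\{k:G_a(k)\in\{u_1,\dots,u_n\},\ I_A(s_k)\ne I_A(s_{k+1})\big\}$$
has at least $q^{d-1}/d$ elements.

*Breaking the ties.* Since the design points are distinct, there is a Lipschitz function $g$ with
$$\sum_{i\le k}g(s_i)=\begin{cases}I_A(s_k)-I_A(s_{k+1}),&k\in T,\\0,&k\notin T.\end{cases}$$
For small $\epsilon>0$, the normalized versions of $f_a\pm\epsilon g$ are among the densities defining $\Delta$. Their cumulative weights differ from $G_a$ only on $T$.

With the plus sign, all $|T|$ tied draws fall in $A$. With the minus sign, none does. All other draws are unchanged, and the two probabilities of $A$ differ by $O(\epsilon)$. Hence $2\Delta\ge|T|/n$, which proves (5).

*Proof of (ii).* The space $\mathcal H$ is complete, and $\mathcal H^\circ$ is dense in it. By (5), every neighborhood of $f_*\in\mathcal H^\circ$ contains, for all large $n$, some $f\in\mathcal H^\circ$ with $E_n(\mathcal S_n,f)>n^{-\gamma'}$. Perturb $f$ as above so that $G(k)$ increases slightly for every $0<k<M$. This keeps the draws and removes all ties, so the inequality then holds on an open subset of $\mathcal H$.

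Thus, for each $n_0$, the set $\bigcup_{n\ge n_0}\{f:E_n(\mathcal S_n,f)>n^{-\gamma'}\}$ has dense interior. Baire's theorem gives (ii). □

**Proof of Lemma 3** A dyadic cube of side $\kappa$ holding $M'$ design points satisfies $|M'/M-\kappa^d|\le2^dD^*(\mathcal S)$. Exactly $\lfloor M'H_l\rfloor$ of these points have label at most $l$. On the cube, $f$ varies by at most $B\kappa^\alpha$ and is bounded by $1+B$. Summing over the cubes gives
$$\Big|\frac1M\sum_{{\rm label}(s_k)\le l}w_k-\int H_lf\Big|\le C\{\kappa^\alpha+\kappa^{-d}D^*(\mathcal S)\}+\eta\le C\zeta .$$
The case $l=4n$ controls the total weight. Hence the normalized weight $W_l$ of the labels up to $l$ is within $C\zeta$ of $\int H_lf$.

By construction,
$$\int H_{4j-2}f=u_j+\frac\lambda n\int v_jf,\qquad \lambda\Big|\int v_jf\Big|\le\frac{b\delta^d}8 .$$
Since $f\ge2b/3$, both $\int\psi_{4j-2}f$ and $\int\psi_{4j-1}f$ are at least $b\delta^d/6$. Thus
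$$\int H_{4j-3}f\le u_j-\frac{b\delta^d}{24n},\qquad \int H_{4j-1}f\ge u_j+\frac{b\delta^d}{24n}.$$

We have $b\delta^d/(24n)\ge\lambda\delta/n\ge cn^{-2d-7}$, which exceeds $C\zeta$ for large $n$. So $W_{4j-3}<u_j<W_{4j-1}$, and the $j$th draw has label $4j-2$ or $4j-1$. Points with these labels lie in $P_j$ and $P_j'$, respectively. Finally, $W_{4j-2}>u_j$ if $\int v_jf>\delta$, and $W_{4j-2}<u_j$ if $\int v_jf<-\delta$. □

**Proof of Lemma 4** Let $A=[0,\theta)$ and $m\in\mathcal K$. The number of outputs in $A$ from the group of $(x,t)$ is
$$\phi(x,t)=\frac12\sum_{y\in O(x)}I_A(y)+\frac\sigma2\sum_{y\in O(x)}I_A(y)\varepsilon_m(y),$$
where $\sigma=1$ if $t<\tau_R(f)$ and $\sigma=-1$ otherwise.

Each sum is a product over the coordinates of step functions with a bounded number of jumps. In the second sum, the factor for a coordinate with $m_i\ge1$ vanishes outside the dyadic interval of length $2^{1-m_i}$ containing $\theta_i$. The second sum is therefore supported on at most one $m$-box, and on that box $\sigma$ depends only on $t$. It follows that $\phi$ is a linear combination of $O(1)$ indicators of boxes, with bounded coefficients.

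Changing digits preserves volume, and $\int_0^1\sigma\,dt=c_R(f)/\beta_m$. Hence
$$\int\phi=2^{e-1}\int_A(1+f_m/\beta_m).$$
By (1), the switches of index $m$ put $n\int_A(\beta_m+f_m)+O((\log n)^d)$ outputs in $A$.

For Step 2, the bounds $|f-f_0|\le f_0/3$ and $\beta\le b/9\le1/9$ give $1/2\le y_Q\le3/2$. Thus $\tau_{QQ'}\in[0,1]$. Also $\sum_Q\pi_Qy_Q=1$, so
$$(1-\beta)\pi_Q\sum_{Q'}\pi_{Q'}(\tau_{QQ'}+1-\tau_{Q'Q})=(1-\beta)\pi_Qy_Q=\int_Q(\bar f-\beta).$$
For each pair $(Q,Q')$, the set of $(x,t)$ whose output lies in $A$ is a disjoint union of two boxes. By (1) and the last identity, these switches put $n\int_A(\bar f-\beta)+O((\log n)^d)$ outputs in $A$.

Since $|\mathcal K|\le C(\log n)^d$, the total number of outputs in $A$ is
$$n\int_A\Big(\bar f+\sum_{m\in\mathcal K}f_m\Big)+O((\log n)^{2d}).$$
For any $m$ with $m^*>\ell$, at most one $m$-box contributes to $\int_Af_m$. Hence $|\int_Af_m|\le C2^{-|m|-\alpha m^*}$, and the first assertion follows.

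The levels in each $\mathcal P_g$ are at least $1/n>2\delta$ apart. So each $m$-box has at most one undecided group of index $m$, and each pair $(Q,Q')$ has at most one undecided switch. Reversing a switch from Step 1 moves its output only in coordinate $i^*$, within its $m$-box. This can affect the count only if the $i^*$th side of that box contains $\theta_{i^*}$. There are at most $2^{|m|-m^*}$ such boxes, which proves the second assertion. □

**Proof of Theorem 5** By Lemma 3, after reversing some undecided switches, every drawn point shares a dyadic cube of side $\delta$ with the corresponding output. The two counts in $[0,\theta)$ then agree whenever $\theta$ lies on the $\delta$-grid. Rounding a general $\theta$ up and down to this grid adds at most $C\delta$ to the error.

(i) Lemma 4 and the definition of $\mathcal K_1$ give
$$nE_n(\mathcal S,f)\le C(\log n)^{2d}+C\sum_m\min\{2^{|m|-m^*},\ n2^{-|m|-\alpha m^*}\}.$$
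Put $a=dm^*-|m|\ge0$. At most $(a+1)^d$ indices have given values of $m^*$ and $a$.

For fixed $a$, the two terms in the minimum are geometric in $m^*$, one increasing and one decreasing. The sum over $m^*$ is thus at most a constant times their common value at the real point where they meet. Since $\gamma(d-1)=(1-\gamma)(d+\alpha)$,
$$\sum_{m^*}\min\{2^{(d-1)m^*-a},\ n2^{a-(d+\alpha)m^*}\}\le C(2^{-a})^\gamma(n2^a)^{1-\gamma}=Cn^{1-\gamma}2^{-(2\gamma-1)a}.$$
As $\gamma>1/2$, the series $\sum_a(a+1)^d2^{-(2\gamma-1)a}$ converges. Hence $E_n(\mathcal S,f)\le Cn^{-\gamma}$. Theorem 2(i) gives the matching lower bound.

(ii) For $\mathcal K=\mathcal K_0$, the omitted indices in Lemma 4 have $2^{|m|}>n$. They contribute at most $C\sum_m2^{-\alpha m^*}\le C$.

Fix $f$. The values $\tau_R(f)$ and $\tau_{QQ'}(f)$ do not depend on $\xi$. Any one of them is within $\delta$ of some level $(i+\xi)/g$ with probability at most $2\delta g\le2/n$. For each $m\in\mathcal K_0$ there are at most $n$ $m$-boxes. The expected number of undecided switches is therefore $O((\log n)^d)$. Each changes any count by at most one, so the first assertion of Lemma 4 gives the result. □

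**Proof of Corollary 6** The balls $\mathcal B(s_k,r)$ have disjoint interiors, so $r\le CM^{-1/d}$. By (3) and $D^*(\mathcal S)\ge1/(2M)$, we obtain $r^\alpha\le C\zeta^{1+\alpha/d}$.

If its ball lies in $\mathcal D$, the estimate $\hat f_{\rm K}(s_k)$ has bias at most $Br^\alpha$. The other design points have bounded bias and form a proportion at most $C\{r+D^*(\mathcal S)\}$. The average absolute bias is therefore $o(\zeta)$.

Moreover, ${\rm Var}\,\hat f_{\rm K}(s_k)\le C/(Nr^d)\le C(\zeta/n)^2$. Markov's inequality gives ${\rm P}(\eta>\zeta)\le C/n$. On the complementary event, Lemma 3 applies and the proof of Theorem 5 is unchanged. The final substitution moves each point by at most $r$, which adds at most $Cr\le C/n$ to the Kolmogorov distance from $F$. □

**Proof of Theorem 7** Let $\tilde F$ be the distribution function of the weighted design. Functions of bounded Hardy–Krause variation form a Banach algebra (Blümlinger and Tichy 1989). Hence $V_{\rm HK}(fI_A)\le C$ for all $f\in\mathcal V$ and all anchored boxes $A$. Apply the Koksma–Hlawka inequality to $fI_A$ and to $f$. For the lattice of Lemma 1(ii) with $L$ large, this gives
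$$\|\tilde F-F\|_\infty\le CD^*(\mathcal S)\le CL^{-d/(d-1)}.$$
The function $I_A\circ\varrho$ has at most $4dL$ jumps. It is therefore constant on all but $4dL$ of the $n$ strata $((j-1)/n,j/n)$. In (i) and (ii), we take the least admissible prime $M$.

(i) We obtain $\|F_n-\tilde F\|_\infty\le4dL/n$. Take $L=\lceil n^{(d-1)/(2d-1)}\rceil$.

(ii) Now $n\{F_n(\theta)-\tilde F(\theta)\}$ is a sum of at most $4dL$ independent centered Bernoulli variables, so its variance is at most $dL$. Anchored boxes cut out at most $(M+1)^d$ subsets of the design. Hoeffding's inequality and a union bound thus give ${\rm E}\|F_n-\tilde F\|_\infty\le C\sqrt{L\log M}/n$. Take $L=\lceil n^{2(d-1)/(3d-1)}\rceil$.

(iii) Put $\Delta=R_n(\mathcal S)$ and $q=2\lceil n^{2/(3d-1)}\rceil$. We may assume that $\Delta\le2^{-d-2}q^{-d}$, since otherwise the claim holds. Let $\chi=1$ on $\{x_1<1/2\}$ and $\chi=-1$ elsewhere. The densities $1+t\chi$ belong to $\mathcal V$ for $0\le t\le t_0=\min(1/4,B/2)$.

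Let $\omega_Q$ be the proportion of design points in the cube $Q$, and let $\bar\chi$ be the average of $\chi$ over the design. Under $f=1$, these are the conditional means of the corresponding sample averages given the design. Hence
$${\rm E}(\omega_Q-q^{-d})^2\le4^d\Delta^2,\qquad {\rm E}\bar\chi^2\le4\Delta^2.$$
By Chebyshev's inequality, for each $Q$ the event $\{\omega_Q\ge q^{-d}/2,\ |\bar\chi|\le1/2\}$ has probability at least $1/2$.

Under $1+t\chi$, and for any order, the number $N_Q$ of draws in $Q$ has conditional mean
$$n\omega_Q\,\frac{1\pm t}{1+t\bar\chi},$$
where the sign is that of $\chi$ on $Q$. On the event above, this mean is monotone in $t$, with derivative between $n\omega_Q/3$ and $2n\omega_Q$ in modulus.

Let $t\sim U(0,t_0)$ be independent of the point set. Since $nq^{-d}\to\infty$, the conditional mean is at distance at least $1/4$ from the integers with probability at least $c$. The integer $N_Q$ then has conditional variance at least $1/16$. Writing ${\rm Var}'$ for the variance given $t$ and the ordered design, we obtain
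$${\rm E}\sum_Q{\rm Var}'N_Q\ge cq^d.$$

Given $t$ and the ordered design, the draws $X_j$ are independent. Let $X_j'$ be conditionally independent copies, and let $N_A$ count the draws in $A$. Then
$$\sum_Q{\rm Var}'N_Q=\sum_j{\rm P}'(X_j\text{ and }X_j'\text{ lie in different cubes})\le2\sum_A{\rm Var}'N_A,$$
where $A$ runs over the grid half-spaces. Each ${\rm E}\,{\rm Var}'N_A$ is at most $n^2\Delta^2$. Therefore $cq^d\le2dqn^2\Delta^2$, and $\Delta\ge cq^{(d-1)/2}/n\ge cn^{-2d/(3d-1)}$. □
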